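# A short proof of the evaluation complexity bound for target following with unscaled KKT conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgin, Gardenghi, Martínez, Santos, and Toint bounded the number of evaluations that their two-phase FTarget algorithm needs to find either an unscaled approximate KKT point of a nonconvex constrained problem or an approximate stationary point of the constraint violation. We give a short proof of their theorem, for the same algorithm and with the same constants. As in the original, the objective and its gradient are assumed bounded near the feasible set, and the inner unconstrained solver is assumed to have a complexity bound. One estimate replaces the nested case analysis of the original proof. We also verify the solver assumption directly when the problem's functions have bounded first derivatives and Lipschitz continuous $p$th derivatives. In that setting the bound $O(\epsilon^{1-2(p+1)/p})$ is obtained without slack variables and without quoting any complexity result.

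**Key words.** nonlinear programming, evaluation complexity, approximate KKT point, target following

**AMS subject classifications.** 90C30, 65K05, 90C60

## 1. Introduction

Two-phase methods are a standard tool for bounding the evaluation complexity of nonconvex constrained optimization. They first look for a nearly feasible point and then lower the objective by following a sequence of target values. The approach is due to Cartis, Gould, and Toint [3, 4], and high-order developments can be found in [5, 6, 10]. In several of these analyses the tolerance in the Karush–Kuhn–Tucker (KKT) conditions is scaled by the size of the multipliers.

Birgin, Gardenghi, Martínez, Santos, and Toint [1] removed this scaling. Their main result, [1, Theorem 3.6], bounds the cost of an algorithm called FTarget in terms of the complexity of an arbitrary inner solver. Unscaled bounds have since been proved for quadratic penalty methods by Grapiglia [9] and by Goyens and Grapiglia [8]. These concern a different algorithm and assume a global lower bound on the objective, so they do not imply the theorem of [1]. The same obstacle of a different algorithm arises for the five-lemma analysis in [5, section 3], which moreover treats scaled conditions. We know of no earlier simplification of the proof in [1].

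Our aim is to prove that theorem, under its own hypotheses, as directly as possible. The key step in [1] is a lower bound on the gradient of a merit function, obtained through two nested case distinctions. We replace it with the following observation: if the merit gradient is small and the KKT test fails, then the objective is close to its target or below it. The constraint violation is then nearly stationary, and these two facts together force one of the other two tests. The count of the targets and the triangle inequality used in this step are taken from [1]. What is new is the single estimate that makes the case distinctions unnecessary.

Section 2 recalls the problem and the algorithm. Section 3 contains the entire proof. Section 4, which that proof does not use, compares the two arguments, supplies an inner solver of order $p$, and derives the resulting rates. Section 5 concludes.

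*Notation.* The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $v_+$ is the componentwise positive part of $v$.

## 2. The problem and the FTarget algorithm

Let $f:\mathbb R^n\to\mathbb R$, $c_{\mathcal E}:\mathbb R^n\to\mathbb R^m$, and $c_{\mathcal I}:\mathbb R^n\to\mathbb R^q$ be continuously differentiable. The problem is

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le 0. \tag{2.1}$$

The constraint violation and its level sets are

$$\theta(x)=\|c_{\mathcal E}(x)\|^2+\|c_{\mathcal I}(x)_+\|^2,\qquad \mathcal L(\upsilon)=\{x\mid\theta(x)\le\upsilon\}. \tag{2.2}$$

The merit function associated with a target $t\in\mathbb R$ is

$$\Phi(x,t)=\theta(x)+[f(x)-t]_+^2, \tag{2.3}$$

and its gradient with respect to $x$ is

$$\nabla\Phi(x,t)=\nabla\theta(x)+2[f(x)-t]_+\nabla f(x). \tag{2.4}$$

The following is Algorithm 2.1 of [1]. It calls a monotone unconstrained minimization method, denoted UM. As in the analysis of [1], each call ends at the first iterate that meets the stated requirement. The tolerance written $\psi(\epsilon_{\rm D})$ in [1] is here any positive number $\psi$.

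> **Algorithm 2.1 (FTarget).** The data are $x_{-1}\in\mathbb R^n$, $\epsilon_{\rm P},\epsilon_{\rm D}\in(0,1]$, $\rho\in(0,1)$, and $\psi>0$.
>
> **Phase 1.** Run UM on $\theta$ from $x_{-1}$ until an iterate $x_0$ satisfies $\theta(x_0)\le0.99\,\epsilon_{\rm P}^2$ or $\|\nabla\theta(x_0)\|\le\psi$. If $\theta(x_0)>0.99\,\epsilon_{\rm P}^2$, return $x_0$.
>
> **Phase 2.** For $k=0,1,2,\dots$, perform the following outer iteration.
>
> 1. Set $t_k=f(x_k)-\sqrt{\epsilon_{\rm P}^2-\theta(x_k)}$.
> 2. Run UM on $\Phi(\cdot,t_k)$ from $x_k$ until an iterate $x$ with $\Phi(x,t_k)\le\epsilon_{\rm P}^2$ passes one of the tests
>
> $$f(x)-t_k\le\rho\,(f(x_k)-t_k)\quad\text{and}\quad\theta(x)\le0.99\,\epsilon_{\rm P}^2, \tag{2.5}$$
>
> $$f(x)>t_k\quad\text{and}\quad\|\nabla\Phi(x,t_k)\|\le2\epsilon_{\rm D}\,(f(x)-t_k), \tag{2.6}$$
>
> $$\theta(x)>0.99\,\epsilon_{\rm P}^2\quad\text{and}\quad\|\nabla\theta(x)\|\le\psi. \tag{2.7}$$
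>
> 3. Set $x_{k+1}=x$. If $x$ passes (2.6) or (2.7), return it.

An outer iteration is started only from the output of Phase 1 or from a point that passed (2.5). In both situations $\theta(x_k)\le0.99\,\epsilon_{\rm P}^2$. Hence $t_k$ is well defined and

$$f(x_k)-t_k\ge0.1\,\epsilon_{\rm P},\qquad \Phi(x_k,t_k)=\epsilon_{\rm P}^2. \tag{2.8}$$

### 2.1. What the returned point satisfies

Suppose that the returned point $x$ passes (2.6). Put $s=f(x)-t_k>0$, $\lambda=c_{\mathcal E}(x)/s$, and $\mu=c_{\mathcal I}(x)_+/s\ge0$. Then $\mu_j=0$ whenever $[c_{\mathcal I}(x)]_j\le0$. Since $\theta\le\Phi$, dividing (2.4) by $2s$ gives

$$\sqrt{\theta(x)}\le\epsilon_{\rm P},\qquad\big\|\nabla f(x)+c_{\mathcal E}'(x)^T\lambda+c_{\mathcal I}'(x)^T\mu\big\|\le\epsilon_{\rm D}, \tag{2.9}$$

where primes denote Jacobians. Thus $x$ is an unscaled approximate KKT point.

Any other returned point satisfies (2.7) and is an approximate stationary point of $\theta$. A smaller $\psi$ makes this outcome a stronger indication of infeasibility or degeneracy. Section 2.1 of [1] interprets it in terms of constraint qualifications for $\psi=\sigma_1\epsilon_{\rm D}^{\sigma_2}$, with $\sigma_1>0$ and $\sigma_2\in[1,2]$.

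## 3. Termination and complexity

We use the following assumptions.

*Assumption A1.* There are constants such that $f_{\rm low}\le f(x)\le f_{\rm up}$ on $\mathcal L(\epsilon_{\rm P}^2)$.

*Assumption A2.* There is a constant such that $\|\nabla f(x)\|\le\kappa_\nabla$ on $\mathcal L(\epsilon_{\rm P}^2)$.

*Assumption A3.* There are constants $\alpha,\kappa_0\ge0$ and $\kappa_\theta,\kappa_\Phi>0$ such that, for every $\varepsilon>0$, UM reaches an iterate with gradient norm at most $\varepsilon$, and with value no larger than the initial one, within

- $\kappa_0+\kappa_\theta\,\theta(x_{-1})\,\varepsilon^{-\alpha}$ evaluations, when run on $\theta$ from $x_{-1}$;
- $\kappa_0+\kappa_\Phi\,\epsilon_{\rm P}^2\,\varepsilon^{-\alpha}$ evaluations, when run on any $\Phi(\cdot,t)$ from any point where $\Phi(\cdot,t)=\epsilon_{\rm P}^2$.

An evaluation means computing, at one point, the problem's functions and the derivatives that UM requires. Phase 1 evaluates only the constraints. The hypotheses of [1, Theorem 3.6] imply A1–A3 with $\kappa_0=0$.

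The analysis uses one threshold,

$$\gamma=\epsilon_{\rm D}\min\left[\frac{\rho\,\epsilon_{\rm P}}{5},\ \frac{\psi}{\kappa_\nabla+\epsilon_{\rm D}}\right]. \tag{3.1}$$

**Lemma 3.1.** *Let Assumption A2 hold. At outer iteration $k$, every $x$ with $\Phi(x,t_k)\le\epsilon_{\rm P}^2$ and $\|\nabla\Phi(x,t_k)\|\le\gamma$ passes one of the tests (2.5)–(2.7).*

*Proof.* Suppose that $x$ fails (2.6), and put $s=[f(x)-t_k]_+$. Then $2\epsilon_{\rm D}s\le\|\nabla\Phi(x,t_k)\|\le\gamma$, the first inequality being trivial if $s=0$. By (3.1) and (2.8),

$$f(x)-t_k\le s\le0.1\,\rho\,\epsilon_{\rm P}\le\rho\,(f(x_k)-t_k).$$

Since $x\in\mathcal L(\epsilon_{\rm P}^2)$, (2.4), A2, and (3.1) also give

$$\|\nabla\theta(x)\|\le\gamma+2s\kappa_\nabla\le\gamma\,(1+\kappa_\nabla/\epsilon_{\rm D})\le\psi.$$

The remaining requirements of (2.5) and (2.7) are negations of each other, so one of these two tests is passed. ∎

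**Theorem 3.2.** *Let Assumptions A1–A3 hold, and put*

$$N=1+\frac{f_{\rm up}-f_{\rm low}}{0.1(1-\rho)\,\epsilon_{\rm P}}.$$

*Then FTarget stops either in Phase 1, at a point satisfying (2.7), or after at most $N$ outer iterations, at a point of $\mathcal L(\epsilon_{\rm P}^2)$ satisfying (2.6) or (2.7). The numbers of evaluations in Phases 1 and 2 are at most*

$$\kappa_0+\kappa_\theta\,\theta(x_{-1})\,\psi^{-\alpha}\qquad\text{and}\qquad N\big(\kappa_0+\kappa_\Phi\,\epsilon_{\rm P}^2\,\gamma^{-\alpha}\big), \tag{3.2}$$

*respectively. In the setting of [1], where $\kappa_0=0$, $\psi=\sigma_1\epsilon_{\rm D}^{\sigma_2}$, and $\kappa_\nabla\ge\max[1,5\sigma_1/(2\rho)]$, these numbers are therefore at most*

$$\left\lfloor\kappa_\theta\,\frac{\theta(x_{-1})}{\sigma_1^\alpha}\,\epsilon_{\rm D}^{-\sigma_2\alpha}\right\rfloor \tag{3.3}$$

*and*

$$\left\lfloor\kappa_\Phi\left(\frac{2\kappa_\nabla}{\sigma_1}\right)^{\alpha}\left(\frac{f_{\rm up}-f_{\rm low}}{0.1(1-\rho)}+1\right)\epsilon_{\rm P}\,\epsilon_{\rm D}^{-\alpha}\min[\epsilon_{\rm D}^{\sigma_2},\epsilon_{\rm P}]^{-\alpha}\right\rfloor. \tag{3.4}$$

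*Proof.* The bound for Phase 1 is A3 with $\varepsilon=\psi$. By (2.8), Lemma 3.1, and A3 with $\varepsilon=\gamma$, each outer iteration ends within $\kappa_0+\kappa_\Phi\epsilon_{\rm P}^2\gamma^{-\alpha}$ evaluations. If it does not stop the algorithm, then $x_{k+1}$ passes (2.5), and so

$$f(x_k)-f(x_{k+1})\ge(1-\rho)(f(x_k)-t_k)\ge0.1(1-\rho)\,\epsilon_{\rm P}.$$

All the points $x_k$ of Phase 2 lie in $\mathcal L(\epsilon_{\rm P}^2)$, so by A1 this happens at most $N-1$ times. This proves termination and (3.2).

In the setting of [1] we have $\rho/5\ge\sigma_1/(2\kappa_\nabla)$ and $\kappa_\nabla+\epsilon_{\rm D}\le2\kappa_\nabla$. Together with $\epsilon_{\rm P}\le1$, this gives

$$\gamma\ge\frac{\sigma_1}{2\kappa_\nabla}\,\epsilon_{\rm D}\min[\epsilon_{\rm D}^{\sigma_2},\epsilon_{\rm P}],\qquad N\le\frac1{\epsilon_{\rm P}}\left(\frac{f_{\rm up}-f_{\rm low}}{0.1(1-\rho)}+1\right).$$

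Substituting in (3.2) yields (3.3) and (3.4), because evaluation counts are integers. ∎

The bounds (3.3) and (3.4) are exactly (3.12) and (3.13) of [1], so [1, Theorem 3.6] is proved in full.

## 4. Discussion

### 4.1. Comparison with the original argument

The original theorem rests on Lemmas 3.1–3.3, Theorem 3.4, and Lemma 3.5 of [1]. The main one is [1, Lemma 3.2]. It first splits according to whether the objective has made the progress required in (2.5). In the second branch it splits again by comparing $s$ with $\psi/(4\kappa_\nabla)$. The three resulting cases are treated separately and give the threshold

$$\min\left[0.2\rho\,\epsilon_{\rm D}\epsilon_{\rm P},\ \frac\psi2,\ \frac{\psi\,\epsilon_{\rm D}}{2\kappa_\nabla}\right].$$

Lemma 3.1 above needs neither split, because the inequality $2\epsilon_{\rm D}s\le\gamma$ controls both $s$ and $\|\nabla\theta\|$. Its threshold $\gamma$ is never smaller, since $\kappa_\nabla+\epsilon_{\rm D}\le2\max[\kappa_\nabla,\epsilon_{\rm D}]$. The estimate of $\|\nabla\theta\|$ is analogous to one used for penalty methods [8, Lemma 4.3], with $2s$ playing the role of the reciprocal penalty parameter.

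No separate termination theory is needed either. If UM is only known to reach every positive gradient tolerance in finitely many iterations, the first paragraph of the proof of Theorem 3.2 still applies, with $f(x_0)$ in place of $f_{\rm up}$. This gives [1, Theorem 3.4].

We allow $\kappa_0>0$ because a bound with $\kappa_0=0$ and $\alpha<2$ cannot in general hold uniformly over all starting points. For $\theta(x)=x^2$ started at $x=\varepsilon$, at least one evaluation is needed, whereas $\kappa_\theta\varepsilon^{2-\alpha}\to0$.

### 4.2. An inner solver of order $p$

In [1], the value $\alpha=(p+1)/p$ is justified by adding slack variables and invoking a variant of the method of [2]. It can be obtained directly by expanding the residuals inside the squares, as in tensor methods for least squares [7, 11]. The argument below is the standard regularization analysis of [2], applied to such a model.

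*Assumption A4.* For some $p\ge1$, the functions $f$, $c_{\mathcal E}$, and $c_{\mathcal I}$ are $p$ times continuously differentiable, with bounded first derivatives and Lipschitz continuous $p$th derivatives on $\mathbb R^n$.

Both $\theta$ and $\Phi(\cdot,t)$ have the form $G(x)=\|\pi(r(x))\|^2$. Here $r=(c_{\mathcal E},c_{\mathcal I})$ or $r=(c_{\mathcal E},c_{\mathcal I},f-t)$, and $\pi$ replaces every component after the first $m$ by its positive part. The map $\pi$ is 1-Lipschitz, and the gradient of $\|\pi(y)\|^2$ is $2\pi(y)$.

Let $T(d)$ be the Taylor polynomial of degree $p$ of $r$ at $x$. By A4 and Taylor's theorem there is a constant $L$, independent of $x$, $d$, and $t$, such that

$$\|r'(x)\|\le L,\qquad\|r(x+d)-T(d)\|\le L\|d\|^{p+1},\qquad\|r'(x+d)-T'(d)\|\le L\|d\|^p. \tag{4.1}$$

The solver starts each call with $\omega=1$. At the current iterate $x$ it forms the model

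$$M(d)=\|\pi(T(d))\|^2+\omega\|d\|^{p+1}$$

and finds $d$ with $M(d)\le M(0)$ and $\|\nabla M(d)\|\le\|d\|^p$. Such a step exists, since $M$ is continuously differentiable and coercive, and finding it requires no new evaluations. The solver moves to $x+d$ if $G(x+d)\le G(x)-\|d\|^{p+1}$. Otherwise it doubles $\omega$.

**Proposition 4.1.** *Under Assumption A4, this solver satisfies Assumption A3 with $\alpha=(p+1)/p$ and with constants that depend only on $L$, $p$, and $B=\max[1,\theta(x_{-1})]$.*

*Proof.* The runs considered in A3 start with $G\le B$, and $G$ never increases. Put $y=\pi(r(x+d))$ and $z=\pi(T(d))$. From $M(d)\le M(0)=G(x)\le B$ and $\omega,B\ge1$, we see that $\|z\|$, $\|d\|^{p+1}$, and $\|d\|$ are all at most $B$. By (4.1), $\|y-z\|\le L\|d\|^{p+1}$. With $C_1=LB(2+L)$, it follows that

$$G(x+d)=\|y\|^2\le\|z\|^2+C_1\|d\|^{p+1}\le G(x)-(\omega-C_1)\|d\|^{p+1}.$$

The step is therefore accepted whenever $\omega\ge C_1+1$. Hence $\omega\le\bar\omega=2(C_1+1)$ throughout, and at most $\log_2\bar\omega$ steps are rejected.

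With $J=r'(x+d)$, we have

$$\nabla G(x+d)=2J^T(y-z)+2(J-T'(d))^Tz+\nabla M(d)-(p+1)\,\omega\|d\|^{p-1}d.$$

Thus $\|\nabla G(x+d)\|\le C_2\|d\|^p$, where $C_2=2LB(L+1)+1+(p+1)\bar\omega$. An accepted step that ends with gradient norm above $\varepsilon$ consequently lowers $G$ by more than $(\varepsilon/C_2)^\alpha$. Since $G\ge0$, there are at most $C_2^\alpha G_0\,\varepsilon^{-\alpha}$ such steps, where $G_0$ is the initial value. Adding the starting point, the final step, and the rejected steps gives A3 with $\kappa_\theta=\kappa_\Phi=C_2^\alpha$ and $\kappa_0=2+\log_2\bar\omega$. ∎

### 4.3. The resulting rates

The form (3.2) also shows that, for $\sigma_2>1$, the bound of [1] for Phase 2 improves if the objective is scaled down.

**Corollary 4.2.** *Let Assumption A4 hold, and let $f$ be bounded on $\mathcal L(\epsilon_0^2)$ for some $\epsilon_0\in(0,1]$. Fix $\rho\in(0,1)$, $\sigma_1>0$, and $\sigma_2\in[1,2]$, and put $\alpha=(p+1)/p$. For $\epsilon\in(0,\epsilon_0]$, use the solver of section 4.2 with $\epsilon_{\rm P}=\epsilon$ and $\psi=\sigma_1\epsilon^{\sigma_2}$. Phase 1 then costs $O(\epsilon^{-\sigma_2\alpha})$ evaluations, and Phase 2 costs*

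1. *$O(\epsilon^{1-(1+\sigma_2)\alpha})$ evaluations if $\epsilon_{\rm D}=\epsilon$;*
2. *$O(\epsilon^{\sigma_2-(1+\sigma_2)\alpha})$ evaluations if FTarget is applied to the objective $\eta f$ with $\epsilon_{\rm D}=\eta\epsilon$, where $\eta=\epsilon^{\sigma_2-1}$.*

*In both cases the returned point satisfies either (2.7) or the KKT conditions (2.9) for the original objective $f$ with both tolerances equal to $\epsilon$.*

*Proof.* Assumptions A1 and A2 hold with constants independent of $\epsilon$. Replacing $f$ by $\eta f$, with $\eta\in(0,1]$, preserves (4.1) with the same $L$. It therefore preserves the constants of Proposition 4.1, while it multiplies $f_{\rm up}-f_{\rm low}$ and $\kappa_\nabla$ by $\eta$. In both cases (3.1) gives

$$\gamma\ge\epsilon^{1+\sigma_2}\min\left[\frac\rho5,\ \frac{\sigma_1}{\kappa_\nabla+1}\right],$$

where $\kappa_\nabla$ refers to the original $f$. Since $(1+\sigma_2)\alpha\ge2$, each outer iteration costs $O(\epsilon^{2-(1+\sigma_2)\alpha})$. Moreover, $N=O(\epsilon^{-1})$ in the first case and $N=O(1+\eta/\epsilon)=O(\epsilon^{\sigma_2-2})$ in the second. The bounds now follow from (3.2). In the second case, dividing the dual inequality of (2.9) by $\eta$ gives the same inequality for $f$, with multipliers $(\lambda,\mu)/\eta$ and tolerance $\epsilon$. ∎

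**Table 4.1.** *Evaluation bounds of Corollary 4.2, with $\alpha=(p+1)/p$.*

| | $\sigma_2=1$ | $1<\sigma_2<2$ | $\sigma_2=2$ |
|---|---|---|---|
| Phase 1 | $O(\epsilon^{-\alpha})$ | $O(\epsilon^{-\sigma_2\alpha})$ | $O(\epsilon^{-2\alpha})$ |
| Phase 2, as in [1] | $O(\epsilon^{1-2\alpha})$ | $O(\epsilon^{1-(1+\sigma_2)\alpha})$ | $O(\epsilon^{1-3\alpha})$ |
| Phase 2, scaled objective | $O(\epsilon^{1-2\alpha})$ | $O(\epsilon^{\sigma_2-(1+\sigma_2)\alpha})$ | $O(\epsilon^{2-3\alpha})$ |

The first two rows recover the rates of [1, Table 4.1]. For $\sigma_2=1$ the total cost is $O(\epsilon^{1-2(p+1)/p})$. With the scaled objective, Phase 1 becomes the dominant term when $\sigma_2>\alpha$.

For equality constraints and $p=1,2$, the exponents in the last row for $\sigma_2=1$ and $\sigma_2=2$ are already known, up to logarithmic factors, for quadratic penalty methods started near the feasible set [8, 9]. They correspond, respectively, to the bounds with and without a regularity condition on the constraints. The corollary shows that Phase 2 of FTarget attains them as well.

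## 5. Conclusions

The complexity theorem of [1] follows from two short steps. A merit gradient of norm at most $\gamma$ ends an outer iteration, and every outer iteration except the last lowers the objective by a fixed multiple of $\epsilon_{\rm P}$. This argument retains the algorithm, the hypotheses, and the constants of the original theorem. Under Assumption A4 the required inner solver can also be analyzed directly, which makes the high-order bounds self-contained. As in [1], the bounds count evaluations only, and they do not include the work of minimizing the models.
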